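# What Weight Normalization Can and Cannot Buy: Tight Stationarity Bounds on the Euclidean Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing a scale-invariant layer confines its weights to a sphere of fixed radius. Most of the standard hard instances of nonconvex optimization do not fit in such a sphere, so normalized methods could conceivably beat the unconstrained rates. We determine the dimension-free complexity of finding an $\varepsilon$-stationary point on a Euclidean sphere, against all randomized algorithms, in several standard smooth models. For fixed problem parameters and small $\varepsilon$, it is $\Theta(\varepsilon^{-(p+1)/p})$ with exact derivatives of order $p$, $\Theta(\varepsilon^{-7/2})$ with bounded-variance gradients and a Lipschitz Hessian, and $\Theta(\varepsilon^{-3})$ with bounded-variance, mean-squared smooth gradients. These are the unconstrained exponents. In these models the radius helps in only two ways: it caps the initial gap, and it caps the noise seen by variance reduction. For large finite sums the second cap gives a polynomial speedup, which we show is optimal. The key construction is a hard instance that forgets its old coordinates, so that arbitrarily many stages fit in one sphere.

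## 1 Introduction

Methods such as nGPT (Loshchilov et al., 2025) and MuonH (Wen et al., 2026) keep their weights on spheres. Anonymous (2027) asks when this is compatible with optimal rates, and proves noise-robust acceleration for the normalized method NorSODA. The guarantees in that work assume star-convexity or a KL inequality along the iterates. For a nonconstant objective neither can hold on the whole sphere, since the maximizer is stationary. This leaves a basic question open:

*What are the optimal rates on the sphere when no convexity is assumed?*

The unconstrained lower bounds do not settle it. They force an algorithm to discover $T$ orthogonal directions, moving a distance $\delta$ along each, so they need a radius of order $\delta\sqrt T$. In most models this radius diverges as $\varepsilon\to0$. On the unit sphere, the $\varepsilon^{-3}$ instance for variance reduction has room for only constantly many of its $1/\varepsilon$ stages. Restricting a function to a sphere also creates new stationary points, including a maximum, and all of them must be hidden.

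The table summarizes our results with the gap, radius, variance and smoothness constants set to one.

| Model | Most that a truncated flat instance could give | Complexity on the sphere |
|---|---|---|
| Exact derivatives of order $p$ | $\varepsilon^{-2/p}$ | $\Theta(\varepsilon^{-(p+1)/p})$ |
| Noisy gradients, Lipschitz gradient | $\varepsilon^{-4}$ | $\Theta(\varepsilon^{-4})$ |
| Noisy gradients, Lipschitz Hessian | $\varepsilon^{-3}$ | $\Theta(\varepsilon^{-7/2})$ |
| Mean-squared smooth gradients | $\varepsilon^{-2}$ | $\Theta(\varepsilon^{-3})$ |
| Mean-squared smooth sum of $n$ terms | $n+\varepsilon^{-2}$ | $\Theta(n+\min\{\sqrt n\,\varepsilon^{-2},\varepsilon^{-3}\})$ |
| Deterministic gradient methods, Lipschitz Hessian | $\varepsilon^{-5/4}$ | $\Omega(\varepsilon^{-7/4})$ |

**Contributions**

- We construct a scale-invariant instance with arbitrarily many stages on a sphere of prescribed radius. Every approximate stationary point lies behind the last stage (Theorem 5.2).
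- We deduce lower bounds for all randomized algorithms and match them with weight-normalized methods, including the dependence on the radius (Theorems 4.1 and 5.3).
- We show that deterministic gradient methods cannot improve the accelerated nonconvex exponent $7/4$ on the sphere (Theorem 5.5).

## 2 Related work

**Unconstrained lower bounds** The flat counterparts of our bounds are due to Carmon et al. (2020) for exact derivatives, Arjevani et al. (2020; 2023) for noisy derivatives, J. Zhang et al. (2020) for heavy tails, and Fang et al. (2018) and Z. Li et al. (2021) for finite sums. The exponent $7/4$ was proved by D. Zhou (2026), and for randomized methods by H. Zhang et al. (2026a). Carmon et al. also treat functions with a nearby global minimizer, but the chain in that construction is not confined to the ball containing the minimizer.

**Spheres and bounded domains** Variance reduction, cubic regularization and acceleration all have Riemannian versions (J. Zhang et al., 2018; Agarwal et al., 2021; Criscitiello & Boumal, 2023a). Such rates are commonly called optimal by comparison with the flat bounds; see, e.g., Xu et al. (2026). To our knowledge, matching lower bounds on a sphere of fixed radius were not known. Criscitiello & Boumal (2023b) prove lower bounds for geodesically convex problems under negative curvature. H. Zhang et al. (2026b) study zeroth-order methods on balls, using one coordinate as a clock.

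**Techniques** We borrow zero-chains and random rotations from Woodworth & Srebro (2016) and Carmon et al. (2020), and the smooth gating of noise from Arjevani et al. (2023). Long valleys go back to Hirsch et al. (1989) and Vavasis (1993); see also Hollender & Zampetakis (2023). Quadratic bridges appear in H. Li et al. (2021), and randomly owned links in Q. Zhou (2026). Our addition is to couple a public valley to a hidden chain, so that only a moving window of the chain carries any norm.

## 3 Preliminaries

All norms are Euclidean or the induced operator norms. Let $\mathcal S=\{x\in\mathbb R^d:\|x\|=\rho\}$ and $\mathsf N(x)=\rho x/\|x\|$. The letters $c,C$ denote positive constants that depend at most on the exponents $p,q$ below.

**Assumption 3.1** (Scale invariance). *We have $f=\mathbb Ef_\xi$ and $\nabla f=\mathbb E\nabla f_\xi$. These functions are smooth on $\mathbb R^d\setminus\{0\}$ and invariant under positive rescaling. The starting point $x^0\in\mathcal S$ satisfies $f(x^0)-\min f\le\Delta$.*

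This assumption is always in force. Each result uses some of the next three.

**Assumption 3.2** (Smoothness of order $p\ge1$). *On $\mathcal S$, $\|\nabla^{p+1}f\|\le L_p$.*

**Assumption 3.3** (Noise). *On $\mathcal S$, $\mathbb E\|\nabla f_\xi-\nabla f\|^q\le\sigma^q$, where $q\in(1,2]$.*

**Assumption 3.4** (Mean-squared smoothness). *For $x,x'\in\mathcal S$, $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\le L^2\|x-x'\|^2$.*

Define the capped gaps
$$\Delta_p=\min\{\Delta,L_p\rho^{p+1}\},\qquad \bar\Delta=\min\{\Delta,L\rho^2\}.$$

**Lemma 3.1.** *Under Assumption 3.2, the initial gap is at most $7\Delta_p$ and $\nabla f$ is $2L_p\rho^{p-1}$-Lipschitz on $\mathcal S$. Under Assumption 3.4, the gap is at most $7\bar\Delta$ and $\nabla f$ is $L$-Lipschitz on $\mathcal S$.*

**Oracle model** The goal is to output $x\in\mathcal S$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $1/2$. A stochastic query evaluates the gradient of one drawn sample at one point. For a finite sum $f=\frac1n\sum_af_a$, the algorithm chooses the component. The complexity of a class is the least number of queries that suffices for all its members in all dimensions. By scale invariance we may assume that queries lie on $\mathcal S$.

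**Limitations** The bounds are worst-case, Euclidean and high-dimensional. They concern smooth objectives and first-order stationarity. They do not rule out benefits of normalization for a particular architecture.

## 4 Warmup: what the sphere buys

The stochastic upper bounds all use weight-normalized steepest descent,
$$x^{k+1}=\mathsf N\big(x^k-\gamma\,g^k/\|g^k\|\big),\tag{1}$$
where $g^k$ is a known gradient estimator and no step is taken if $g^k=0$. Write
$$K_p=\Delta_pL_p^{1/p}\varepsilon^{-(p+1)/p},\qquad m=(\sigma/\varepsilon)^{q/(q-1)}.$$

**Theorem 4.1** (Upper bounds). *Let $\sigma\ge\varepsilon$. Suppose $K_p\ge1$ in (a) and (b), and $\varepsilon\le\bar\Delta/\rho$ in (c) and (d). The following numbers of queries suffice, up to constants.*

*(a) Under Assumption 3.2, with exact derivatives up to order $p$: $\;K_p$.*

*(b) Under Assumptions 3.2 and 3.3, if $p=1$, or if $p=2$ and $m\ge\rho\sqrt{L_2/\varepsilon}$: $\;mK_p$.*

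*(c) Under Assumption 3.3 with $q=2$ and Assumption 3.4:*
$$\frac{\sigma^2}{\varepsilon^2}+\frac{\bar\Delta L\min\{\sigma,L\rho\}}{\varepsilon^3}.$$

*(d) For a sum of $n$ components under Assumption 3.4:*
$$n+\frac{\bar\Delta L}{\varepsilon^2}\min\Big\{\sqrt n,\frac{L\rho}{\varepsilon}\Big\}.$$

> **Insight 4.1.** Every iterate is within $2\rho$ of the first, so one accurate gradient serves as a control variate for the entire run. With $\Delta=L=\rho=1$ and $n=\varepsilon^{-3}$, part (d) costs $\varepsilon^{-3}$, whereas the unconstrained complexity is $\varepsilon^{-7/2}$.

## 5 Lower bounds and a chain that forgets

### 5.1 Construction

To keep the norm bounded, old coordinates must return to zero without giving back the decrease they earned. We store that decrease in a separate variable $s$, which is known to the algorithm and travels down a long winding valley.

Fix a smooth nondecreasing step $\zeta$ that is $0$ on $(-\infty,0]$, is convex on $(-\infty,\frac12]$, and satisfies $\zeta(1-t)=1-\zeta(t)$. Let $P(s)$ be a smooth nondecreasing function of $\|s\|^2$ that equals $\|s\|^2$ for $\|s\|\le8$ and is constant for $\|s\|\ge9$. Call a function *uniformly smooth* if it and each of its derivatives are bounded independently of the parameter $B$ below.

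**Lemma 5.1** (A long valley). *For every integer $B\ge10$ there is an open set $\mathcal U\subset\{s\in\mathbb R^{B+11}:\|s\|\le7\}$ carrying a smooth clock $\tau$ with $\nabla\tau$ uniformly smooth. There are also a compact set $\mathcal T\subset\mathcal U$ and uniformly smooth functions $W\ge0$ and $w_1,\dots,w_B\in[0,1]$ such that:*

1. *$\mathcal T$ contains the support of $W$ and the ball $\|s\|\le c$. We have $-1\le\tau\le B+1$ on $\mathcal T$, and $|\tau|\le1$ on that ball.*
2. *$w_j=1$ on $\mathcal T\cap\{|\tau-j|\le3\}$, and $w_j$ is supported in $\mathcal U\cap\{|\tau-j|\le4\}$.*
3. *$\|\nabla(P-W)\|\ge c/B$ on $\mathcal T\cap\{\tau\le B\}$.*

**The hidden chain** Let $M$ be even. Split $y\in\mathbb R^{MB}$ into consecutive blocks $I_1,\dots,I_B$ of length $M$, and set $y_0=2$. Let $\bar y_j$ be the mean of $y$ over the *second half* of $I_j$.

Put $\Psi(t)=\zeta(2t-1)$. Let $\varphi\ge0$ be smooth and nondecreasing, with $\varphi'\ge3$ on $[-1,2]$ and $\varphi'=0$ outside $(-2,3)$. Take uniformly smooth $\beta_1,\dots,\beta_B\ge0$, with $\beta_j$ supported in $[j-3,j+3]$, that sum to one near $[-1,B+1]$. For a large absolute constant $A$, define
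$$\begin{aligned}F(s,y)={}&AMB\Big[P(s)-W(s)\sum_j\beta_j(\tau(s))\,\zeta(\bar y_j-1)\Big]\\&-\sum_jw_j(s)\sum_{i\in I_j}\big[\Psi(y_{i-1})\varphi(y_i)+\Psi(y_i)\varphi(y_{i-1})\big].\end{aligned}\tag{2}$$

The first line opens the valley only where the matching blocks are large. The second lets a large coordinate raise both of its neighbors, but only in blocks near the current clock value.

**Moving to the sphere** Write $x=(x_0,\sqrt M s,x_{\rm hid})$ and $y=U^\top x_{\rm hid}$, where $U$ has $MB$ uniformly random orthonormal columns. For a radius $r\ge28\sqrt M$, put
$$H(x)=\kappa(x_0)\big(F(s,y)-F_{\max}\big)-\frac{rx_0}8,\qquad f(x)=H\Big(\frac{rx}{\|x\|}\Big).\tag{3}$$
Here $F_{\max}=AMB\sup P\ge F$, and $\kappa(x_0)=2\zeta(x_0/r+\frac12)-1$ is odd and equals one for $x_0\ge r/2$. The starting point is $x^0=(r,0,0)$.

> **Insight 5.1.** The normalization itself does the forgetting. Its Lagrange multiplier acts as weight decay and erases every coordinate outside the window. Since $H$ is odd in $x_0$, the maximum is hidden as well as the minimum.

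### 5.2 The hard instance

**Theorem 5.2.** *Let $r,T\ge C$ be real and let $n\ge1$ be an integer. In all sufficiently large dimensions there are random smooth scale-invariant functions $f_1,\dots,f_n$, with mean $f$, that have the following properties on the sphere of radius $r$.*

*(i) $f(x^0)-\min f\le CT$, and $\|\nabla^kf\|\le C_k(1+T/r^k)$ for every $k\ge2$.*

*(ii) Assumption 3.3 holds with $\sigma^q=Cn^{q-1}$, and Assumption 3.4 holds with $L=C(\sqrt n+T/r^2)$.*

*(iii) Any randomized algorithm making fewer than $nT/32$ queries outputs a point with $\|\nabla f\|>1/100$ with probability at least $3/4$. This holds even if each query chooses a component and receives its value and all its derivatives.*

The number of stages $T$ is not limited by $r^2$. The only price of confinement is the term $T/r^k$, which by Lemma 3.1 is unavoidable for a function whose gap is of order $T$.

### 5.3 Optimal rates

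**Theorem 5.3** (Matching lower bounds). *Let $\sigma\ge\varepsilon$. Suppose $K_p\ge C$ in (a) and (b), and $\varepsilon\le c\bar\Delta/\rho$ in (c) and (d). Then each bound of Theorem 4.1 is also a lower bound, up to constants, for all randomized algorithms. The lower bound $c\,mK_p$ in (b) holds for every $p\ge1$, with no further condition on $m$.*

*Remark 5.4.* The instance may ignore all other parameter groups. The lower bounds therefore also hold on any product of spheres with one sufficiently high-dimensional factor of radius $\rho$.

### 5.4 Acceleration

**Theorem 5.5.** *Fix $\Delta,L_1,L_2,\rho>0$, and consider the class satisfying Assumption 3.2 for both $p=1$ and $p=2$. Let $L_*=\min\{L_1,L_2\rho\}$ and $\Delta_*=\min\{\Delta,L_*\rho^2\}$. For all sufficiently small $\varepsilon$, every deterministic method using values and gradients needs, in the worst case, at least*
$$c\,\Delta_*L_*^{1/2}L_2^{1/4}\varepsilon^{-7/4}\quad\text{queries.}$$

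The exponent is attained up to logarithms by the Riemannian accelerated method of Criscitiello & Boumal (2023a).

## 6 Conclusion

In the models of Theorem 4.1, the optimal rate on a Euclidean sphere is the unconstrained rate with a capped gap and, for variance reduction, a capped noise level. Any larger benefit of weight normalization must come from additional structure. We leave open the Schatten-$p$ geometries used by NorSODA and MuonH, nonsmooth objectives, and a version of Theorem 5.5 for randomized methods.

## A Upper bounds

*Proof of Lemma 3.1.* The tensor $\nabla^kf$ is homogeneous of degree $-k$, so $\nabla^{k+1}f(x)[x]=-k\nabla^kf(x)$. Under Assumption 3.2 this gives $\|\nabla f\|\le L_p\rho^p$ and $\|\nabla^2f\|\le L_p\rho^{p-1}$ on $\mathcal S$. Integrating along great circles proves both claims.

Under Assumption 3.4, Jensen's inequality makes $\nabla f$ $L$-Lipschitz on $\mathcal S$. It vanishes at a minimizer, so $\|\nabla f\|\le2L\rho$ and the gap is at most $2\pi L\rho^2$. □

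*Proof of Theorem 4.1.* **(a)** We follow Birgin et al. (2017). On $\|x\|\ge\rho/2$ we have $\|\nabla^{p+1}f\|\le L':=2^{p+1}L_p$. Let $u$ minimize the order-$p$ Taylor model at $x$ plus $2L'\|u\|^{p+1}$ over $\|u\|\le\rho/2$, and move to $x^+=\mathsf N(x+u)$. Then $f(x^+)\le f(x)-L'\|u\|^{p+1}$.

If $u$ is interior, its optimality condition gives $\|\nabla f(x^+)\|\le CL_p\|u\|^p$. Also, $K_p\ge1$ implies $\varepsilon\le L_p\rho^p$. So whenever $\|\nabla f(x^+)\|>\varepsilon$, we have $\|u\|\ge c(\varepsilon/L_p)^{1/p}$. This can happen only $CK_p$ times.

**The descent step** Suppose $\nabla f$ is $\tilde L$-Lipschitz on $\mathcal S$ and $\gamma\le\rho/2$. We have $\nabla f(z)=\rho\nabla f(\mathsf N(z))/\|z\|$ and $\|\mathsf N(x+u)-x\|\le2\|u\|$, and $\|\nabla f\|\le2\tilde L\rho$ on $\mathcal S$. Hence (1) satisfies
$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|g^k-\nabla f(x^k)\|+C\tilde L\gamma^2 .$$
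Suppose that $\tilde L\gamma\le c\varepsilon$ and $\mathbb E\|g^k-\nabla f(x^k)\|\le\varepsilon/8$. After $C\cdot\text{gap}/(\gamma\varepsilon)$ steps, a uniformly random iterate has expected gradient norm at most $\varepsilon/2$, and Markov's inequality applies.

It remains to supply the estimators. We use the von Bahr–Esseen inequality $\mathbb E\|\sum d_i\|^q\le2\sum\mathbb E\|d_i\|^q$ for martingale differences in Euclidean space.

**(b)** For $p=1$, use batches of size $Cm$ and $\gamma=c\varepsilon/L_1$.

For $p=2$, start from one such batch and use the estimator of Cutkosky & Mehta (2020):
$$g^{k+1}=(1-\alpha)g^k+\alpha\nabla f_\xi(z^k),\qquad z^k=x^k+(x^{k+1}-x^k)/\alpha .$$
Take $\alpha=c/m$ and $\gamma=c\alpha\sqrt{\varepsilon/L_2}$, so that $\|z^k-x^k\|\le2\gamma/\alpha\le\rho/2$. Since $x^{k+1}=(1-\alpha)x^k+\alpha z^k$, each step adds a bias of at most $CL_2\gamma^2/\alpha$. The expected error is thus at most the initial error plus
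$$CL_2\gamma^2/\alpha^2+C\sigma\alpha^{(q-1)/q},$$
which is below $\varepsilon/8$ for suitable constants. The condition on $m$ gives $L_2\rho\gamma\le c\varepsilon$.

**(c), (d)** In (d), set $m=n$. Let $b=\lceil\min\{\sqrt m,L\rho/\varepsilon\}\rceil$ and $\gamma=c\varepsilon/L$. As in Fang et al. (2018), update $g^k$ by the mean of $b$ sampled gradient differences between consecutive iterates, and refresh it every $b$ steps. The variance accumulated between refreshes is at most $4L^2\gamma^2$.

If $\sqrt m\le L\rho/\varepsilon$, refresh with $Cm$ samples or the full sum. Otherwise do this only once, at $x^0$. At each later refresh, add to that estimate the mean of $Cb^2$ differences $\nabla f_\xi(x^k)-\nabla f_\xi(x^0)$, each of variance at most $4L^2\rho^2$. In both cases the expected error is at most $\varepsilon/8$, and the cost is $O(m+b\bar\Delta L/\varepsilon^2)$. □

## B The valley

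*Proof of Lemma 5.1.* **The curve** For $t\in[j,j+1]$ and integer $j\ge0$, let
$$\nu(t)=\tfrac1{\sqrt2}\Big(\cos t,\ \sin t,\ \cos\big(\tfrac\pi2\zeta(t-j)\big)e_j+\sin\big(\tfrac\pi2\zeta(t-j)\big)e_{j+1}\Big).$$
This is a smooth unit vector with $\|\nu(t)-\nu(t')\|\ge c\min\{1,|t-t'|\}$. To see this, use the first two entries when $|t-t'|\le2$, and orthogonality of the remaining parts otherwise.

On $[-7,B+7]$ define $\Gamma(\tau)=R(\tau)\nu(\theta(\tau))$, where
$$R(\tau)=\int_0^\tau\big[1-(1-\tfrac1B)\zeta(t-3)\big]dt,\qquad\theta(\tau)=\int_0^\tau\zeta(t-1)\,dt .$$
Then $\Gamma$ is uniformly smooth, and $\Gamma(\tau)=\tau\nu(0)$ for $\tau\le1$. Moreover $\langle\Gamma,\Gamma'\rangle=RR'\le6$, and $RR'\ge2/B$ for $\tau\ge\frac12$.

We also have $\|\Gamma(\tau)-\Gamma(\tau')\|\ge c\min\{1,\tau'-\tau\}$ for $\tau<\tau'$:

- If $\tau'\le1$, the curve is straight.
- If $0\le\tau\le2$, compare norms.
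- If $\tau\ge2$, compare directions.
- If $\tau<0$ and $\tau'>1$, use $\langle\nu(0),\nu(t)\rangle\ge-\frac12$.

**The tube** For a small absolute constant $h\le\frac1{10}$, let $\mathcal U$ consist of the points
$$s=\Gamma(\tau)+v,\qquad -6<\tau<B+6,\quad v\perp\Gamma'(\tau),\quad\|v\|<3h.$$
Two representations of the same point have parameters within $Ch$ of each other. On such an interval, the derivative of $\tau\mapsto\langle s-\Gamma(\tau),\Gamma'(\tau)\rangle$ is at most $-c$. So the representation is unique, and implicit differentiation bounds all derivatives of $\tau(s)$ and $v(s)$ independently of $B$. It also gives
$$\nabla\|v\|^2=2v,\qquad\nabla\tau=J\,\Gamma'/\|\Gamma'\|^2\quad\text{with }J\in[\tfrac12,2].$$

Let $\mathcal T=\{\|v\|\le h,\ -1\le\tau\le B+1\}$, and take each $w_j$ to be a product of cutoffs in $\|v\|^2$ and $\tau-j$. With $g(\tau)=\zeta(-\tau)+\zeta(\tau-B)$, define
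$$D=\frac{\|v\|^2+g(\tau)}{h^2},\qquad\chi=1-\zeta(2D-1),\qquad W=\chi\cdot\big(\|s\|^2+1+\tau/B\big).$$
Extend these cutoffs and $W$ by zero outside $\mathcal U$. Properties 1 and 2 follow.

**The slope** On $\mathcal T$,
$$G:=\nabla(P-W)=2(1-\chi)s-\frac\chi B\nabla\tau+\Lambda\,(2v+g'\nabla\tau),$$
where $\Lambda=2h^{-2}\zeta'(2D-1)(\|s\|^2+1+\tau/B)\ge0$. Therefore
$$\langle G,\Gamma'\rangle=2(1-\chi)RR'-\chi J/B+\Lambda g'J.$$
For $\tau\le B$ we have $g'\le0$, and $g=0$ on $[0,B]$. There are four cases.

1. If $1-\chi\le1/(100B)$, then $\langle G,\Gamma'\rangle\le-1/(3B)$. In the remaining cases $1-\chi>1/(100B)$, and so $D>\frac12$.
2. Let $\tau<\frac12$, where the curve is straight. Either $\|v\|\ge h/2$ and $\langle G,v\rangle\ge2(1-\chi)\|v\|^2$, or $\tau\le-c$ and $\langle G,\Gamma'\rangle\le2(1-\chi)\tau$.
3. If $\tau\ge\frac12$ and $\chi\le\frac12$, then $\langle G,\Gamma'\rangle\ge2/B-1/B$.
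4. Let $\tau\ge\frac12$ and $\chi>\frac12$. Convexity gives $\zeta'(2D-1)\ge1-\chi$, and $\|v\|\ge h/\sqrt2$. Hence $\langle G,v/\|v\|\rangle\ge(1-\chi)(2\sqrt2/h-14)\ge1-\chi$.

In every case $\|G\|\ge c/B$. □

## C The hard instance

We prove Theorem 5.2. Let $M$ be the largest even integer not exceeding $\min\{r^2/28^2,\,T/10\}$, and let $B=\lfloor T/M\rfloor$. Then $B\ge10$ and $T/2\le MB\le T$. Define $f$ by (2) and (3).

### C.1 Stationary points lie behind the last stage

**Lemma C.1.** *If $\|x\|=r$ and $\|\nabla f(x)\|\le1/100$, then $y_{MB}>2$.*

*Proof.* Since $H$ is odd in $x_0$, we may assume $x_0\ge0$, so that $\kappa\in[0,1]$. For some $\lambda\in\mathbb R$,
$$\nabla H(x)+\lambda x=e,\qquad\|e\|\le1/100 .$$

**Step 1: the multiplier is positive.** We have $\partial_0H\le-r/8$. Thus $\lambda x_0\ge r/8-1/100$, which gives $\lambda\ge1/10$.

**Step 2: the norm is small.** The part of $x_{\rm hid}$ orthogonal to $U$ does not enter $H$, so its norm is at most $1/10$. If $\|s\|>8$, then $\nabla_sF$ is a nonnegative multiple of $s$, which contradicts the bound on $e$. So $\|s\|\le8$.

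For the hidden coordinates, write
$$\lambda y_i=b_i+c_i+e_i,\tag{4}$$
where $b_i,c_i\ge0$ are $-\kappa$ times the $y_i$-derivatives of the first and second lines of (2). In particular $y_i\ge-1/10$.

The force $b_i$ vanishes on the first half of each block and is constant on the second half. If it is positive in block $j$, then $\bar y_j\le2$, and averaging (4) gives $b_i/\lambda\le2.1$. Also $c_i=0$ when $y_i\ge3$. Therefore $|y_i|\le3+10|e_i|$ for every $i$.

Only blocks with $|\tau-j|\le4$ exert any force. So $|y_i|\le10|e_i|$ for all but $9M+1$ indices, and $\|y\|\le11\sqrt M$.

The part of $x$ orthogonal to the $x_0$-axis thus has norm at most $14\sqrt M\le r/2$. Hence $x_0\ge\frac{\sqrt3}2r$. This gives $\kappa=1$ and $\kappa'=0$, and therefore $\lambda\le1/4$.

**Step 3: large coordinates spread.** Suppose $w_j(s)=1$ and $i\in I_j$. If $y_{i-1}\ge1$, then $y_i>2$: otherwise $y_i\in[-1,2]$ and $c_i\ge3$, contradicting (4). In the same way, $y_i\ge1$ implies $y_{i-1}>2$ when $i\ge2$.

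For $s\in\mathcal T$, let $\mathcal J=\{1\le j\le B:|\tau-j|\le3\}$. These blocks are consecutive and have $w_j=1$. It follows that one of two alternatives holds:

- *Off:* $\bar y_j\le1$ for every $j\in\mathcal J$.
- *On:* every coordinate of every block in $\mathcal J$ exceeds $2$.

If $1\in\mathcal J$, then $y_0=2$ forces the second alternative.

**Step 4: the valley is not stationary.** Suppose $y_{MB}\le2$, and consider the $s$-gradient of the bracket in the first line of (2).

If $s\notin\mathcal T$, or in the off case, this gradient is $\nabla P=2s$. Here $\|s\|\ge c$, because near the origin $s\in\mathcal T$ and $1\in\mathcal J$.

In the on case it is $\nabla(P-W)$. Since $y_{MB}\le2$, we have $B\notin\mathcal J$ and so $\tau<B$. Lemma 5.1 then applies.

In all cases this gradient has norm at least $c/B$. The second line of (2) has $s$-gradient of norm at most $CM$. The block of $x$ that carries $s$ is $\sqrt Ms$, so
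$$\|e\|\ge(cA-C)\sqrt M-\lambda\sqrt M\|s\|\ge(cA-C-2)\sqrt M .$$
This is a contradiction once $A$ is large. □

### C.2 Smoothness and noise

**Part (i)** Since $|F-F_{\max}|\le CT$ and $x^0$ minimizes $-rx_0/8$, the gap is at most $CT$.

The first line of (2) is $AMB$ times a uniformly smooth function of $(s,\bar y)$. These variables are a linear image of $x$ under a map of norm at most $\sqrt{2/M}$.

Each inner sum in the second line has size at most $CM$ and gradient at most $C\sqrt M$. Its derivatives of order $k\ge2$ are at most $C_k$, because each summand involves only two adjacent coordinates. The $k$-th derivatives of $w_j$ and $\kappa$ with respect to $x$ are at most $C_kM^{-k/2}$. The product rule gives
$$\|\nabla H\|\le C(r+T/\sqrt M),\qquad\|\nabla^kH\|\le C_k(1+TM^{-k/2})\quad(k\ge2).$$
On the sphere, the chain rule then yields, for $k\ge2$,
$$\|\nabla^kf\|\le C_k\sum_{j=1}^kr^{j-k}\|\nabla^jH\|\le C_k(1+TM^{-k/2})\le C_k(1+T/r^k).$$

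**Part (ii)** Give each index $i$ an independent uniformly random *owner* $o_i\in\{1,\dots,n\}$. For $i\in I_j$, put
$$E_i=\kappa\,w_j\,\Theta_i\,\Psi(y_{i-1})\varphi(y_i),\qquad\Theta_i=1-\zeta\Big(\sum_{l\ge i}\zeta(4y_l-1)\Big).$$
Define
$$H_a=H+\sum_i\big(1-n\mathbf 1\{o_i=a\}\big)E_i,\qquad f_a(x)=H_a(rx/\|x\|).$$
The mean of the $f_a$ is $f$.

The function $E_i$ and all its derivatives vanish unless $y_{i-1}>\frac12$ and $y_l<\frac12$ for all $l\ge i$. So at most one index $i$ is active at any point.

Since $\zeta\ge0$ has a bounded second derivative, $\zeta'^2\le C\zeta$. The sum inside $\Theta_i$ therefore has bounded gradient wherever it is at most one, and its Hessian is diagonal and bounded. Thus $E_i$ has bounded gradient and Hessian, and so does its scale-invariant extension on the sphere.

Finally, $\frac1n\sum_a|1-n\mathbf 1\{o_i=a\}|^q\le2n^{q-1}$. This proves the moment bound. At most two indices are active at a pair of points, so together with (i) it also proves the bound on $L$.

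### C.3 Hiding the chain

**Part (iii)** We run the algorithm against a simulator that has *released* the first $t$ columns of $U$ and their owners, starting from $t=0$.

On a query to component $a$, the simulator releases index $t+1$ if $a=o_{t+1}$. If that completes the first half of a block, it releases the rest of the block too. It then answers using $f_a$ with every summand that involves an unreleased coordinate deleted. This deletion applies to the links, to the terms $\zeta(\bar y_j-1)$, and to the summands inside each $\Theta_i$.

Call a query *good* if $|y_i|<\frac14$ for every index $i$ that was unreleased before it. Near a good query, $\Psi(y_i)$ and $\zeta(4y_i-1)$ vanish for all such $i$. So does $\zeta(\bar y_j-1)$ for every incompletely released block, because its second half is unreleased. The only remaining dependence on unreleased coordinates is through
$$-n\mathbf 1\{o_{t+1}=a\}\,\kappa\,w_j\,\Psi(y_t)\varphi(y_{t+1}),$$
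where we used $\Theta_{t+1}=1$. If the indicator is one, index $t+1$ is released. So the simulator answers every good query correctly, to all orders.

Given the simulated history, each unreleased column is uniform on the unit sphere orthogonal to the released ones. If $d'$ is the dimension of $x_{\rm hid}$, Chebyshev's inequality gives
$$\mathbb P\big(|y_i|\ge\tfrac14\big)\le\frac{16r^2}{d'-MB}.$$
For large $d'$, a union bound shows that all queries and the output are good with probability at least $0.9$.

Releasing the last index takes $S=MB/2$ successful guesses of an owner. When a stage begins, its owner is uniform and independent of the past, and each query tests one value. So each stage lasts at least $n/2$ queries with conditional probability at least $\frac12$.

The number of such stages dominates a $\mathrm{Binomial}(S,\frac12)$ variable. It is therefore at least $S/4$ with probability at least $1-4/S\ge0.9$. On that event, finishing takes at least $nS/8\ge nT/32$ queries.

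With probability at least $0.8$, the true run thus coincides with the simulated one and outputs a point with $|y_{MB}|<\frac14$. Lemma C.1 completes the proof. □

## D Optimal rates

*Proof of Theorem 5.3.* For a length $\delta$, take the instance of Theorem 5.2 with $r=\rho/\delta$ and $n'$ components. Replace each $f_a$ by $100\,\varepsilon\delta\,f_a(\cdot/\delta)$. Finding an $\varepsilon$-stationary point then takes $n'T/32$ queries. By averaging, each algorithm fails on some fixed realization.

The gap is at most $C\varepsilon\delta T$. The $q$-th noise moment is at most $C\varepsilon^qn'^{\,q-1}$, and it is zero if $n'=1$.

**(a), (b)** Take $\delta=C(\varepsilon/L_p)^{1/p}$ and $T=c\Delta_p/(\varepsilon\delta)$. Then
$$\|\nabla^{p+1}f\|\le C'\varepsilon\delta^{-p}+C'\varepsilon\delta T/\rho^{p+1}\le L_p .$$
A sufficiently large lower bound on $K_p$ makes both $r$ and $T$ large enough. Take $n'=1$ in (a) and $n'=\max\{1,\lfloor cm\rfloor\}$ in (b).

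**(c), (d): the main terms** Let $m=\sigma^2/\varepsilon^2$ in (c) and $m=n$ in (d). Take
$$n'=\max\big\{1,\lfloor c\min\{m,L^2\rho^2/\varepsilon^2\}\rfloor\big\},\qquad\delta=C\varepsilon\sqrt{n'}/L,\qquad T=c\bar\Delta/(\varepsilon\delta).$$
The mean-squared smoothness constant is at most
$$C'\varepsilon\sqrt{n'}/\delta+C'\varepsilon\delta T/\rho^2\le L/2 .$$
The choice of $n'$ and the restriction on $\varepsilon$ make $r$ and $T$ large enough. The resulting bound is of order $\sqrt{n'}\,\bar\Delta L/\varepsilon^2$.

To obtain exactly $n$ components in (d), repeat each one $\lfloor n/n'\rfloor$ times and pad with zero functions. Multiplying by a factor of at most two restores the mean.

**(c), (d): the additive terms** Take uniformly random orthonormal vectors $u_1,\dots,u_n$, and let
$$f_a(x)=4\varepsilon\rho\sqrt n\,\langle u_a,x\rangle/\|x\| .$$
The gap is at most $8\varepsilon\rho\le\Delta$, and the variance is at most $16n\varepsilon^2$. If $\Pi_x$ is the projection onto $x^\perp$, the mean squared gradient difference is at most
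$$16\varepsilon^2\|\Pi_x-\Pi_{x'}\|_F^2\le32\varepsilon^2\|x-x'\|^2/\rho^2\le L^2\|x-x'\|^2 .$$

Let $\bar u=\sum_au_a/\sqrt n$. After at most $n/2$ queries, the unqueried vectors are uniformly random in the orthogonal complement of the queried ones. In high dimension the output therefore satisfies $\langle\bar u,x/\rho\rangle^2\le\frac34$ with probability at least $\frac34$. On that event $\|\nabla f(x)\|\ge2\varepsilon$.

This gives $\Omega(n)$ in (d). For (c), take $n=\lfloor\sigma^2/(16\varepsilon^2)\rfloor$. If this is zero, the main term already dominates. □

## E Acceleration

*Proof of Theorem 5.5.* **Bridges** Replace each $y_i$ by a vector $Y_i=(y_i,z_{i,1},\dots,z_{i,\ell-1},y_i')$. In (2), replace the factor $\Psi(y_{i-1})$ by $\Psi(y'_{i-1})$, with $y_0'=2$. Then add $\frac12\sum_i\langle Y_i,QY_i\rangle$, where
$$\langle Y,QY\rangle=100\ell^2\sum_{k=1}^{\ell}(z_k-z_{k-1})^2,\qquad z_0=y/\sqrt\ell,\quad z_\ell=y'/\sqrt\ell .$$
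The matrix $Q$ is positive semidefinite and tridiagonal, with nonpositive off-diagonal entries and $\|Q\|\le400\ell^2$. It satisfies $\langle Y,QY\rangle\ge100(y-y')^2$. Its kernel contains $(1,\ell^{-1/2},\dots,\ell^{-1/2},1)$, whose squared norm is at most $3$.

Increase $F_{\max}$ by $200\ell^2r^2$, and replace $28$ by a larger constant in the choice of $M$. The gap is still at most $F(0)-\min F\le CT$. The derivative bounds become
$$\|\nabla^kf\|\le C_k\big(1+T/r^k+\ell^2r^{2-k}\big),\qquad k\ge2 .$$

**Lemma C.1 still holds** Steps 1 and 4 are unchanged. Let $\mathbf u,\mathbf u'$ be the first and last coordinate vectors, and let $G=(\kappa Q+\lambda I)^{-1}$. Equation (4) becomes
$$Y_i=G\big((b_i+c_i)\mathbf u+c_i'\mathbf u'+e_i\big).$$
Here $0\le c_i,c_i'\le C$, and all forces vanish for all but $9M+1$ indices.

The matrix $G$ has nonnegative entries and norm at most $1/\lambda$. By symmetry and the kernel vector,
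$$g:=\langle\mathbf u,G\mathbf u\rangle=\langle\mathbf u',G\mathbf u'\rangle\ge1/(3\lambda).$$
Hence $y_i\ge g(b_i+c_i)-\frac1{10}$. Averaging over a second half gives $b_i\le7\lambda$. So $\|Y\|\le C\sqrt M$, which is what Step 2 needs.

Now $\kappa=1$ and $\lambda\le\frac14$, so $g\ge\frac43$. A force $c_i\ge3$ again implies $y_i>2$. The entry $g'=\langle\mathbf u',G\mathbf u\rangle\le g$ satisfies
$$100(g-g')^2\le\langle G\mathbf u,QG\mathbf u\rangle\le g,$$
so $g'\ge0.9g$. Therefore $y_i'\ge0.9(y_i-0.1)-0.1$, and $y_i>2$ implies $y_i'>1$.

A coordinate above $1$ in a second half thus raises its predecessor above $2$. From there large coordinates spread in both directions, which gives Step 3.

**Counting queries** Order the coordinates as $Y_1,Y_2,\dots$. Release one coordinate per query, and release the rest of a block once its first half is complete. If all unreleased coordinates are zero, the value does not involve their columns, and the gradient involves at most the next one.

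Against a deterministic method, choose each column when it is released, orthogonal to the earlier columns and to all queries so far. At the end, choose the remaining columns orthogonal to the output as well. All answers are consistent with the final instance. With fewer than $(\ell+1)MB/2$ queries, the output has $y_{MB}=0$, so its gradient norm exceeds $1/100$.

**Scaling** Rescale as in Section D, with
$$\delta=C\sqrt{\varepsilon/L_2},\qquad T=c\Delta_*/(\varepsilon\delta),\qquad\ell=\big\lfloor\sqrt{cL_*\delta/\varepsilon}\big\rfloor .$$
Then $r$, $T$ and $\ell$ all tend to infinity as $\varepsilon\to0$, and
$$\|\nabla^2f\|\le C'\Big(\frac{\varepsilon\ell^2}\delta+\frac{\varepsilon\delta T}{\rho^2}\Big)\le L_1,\qquad\|\nabla^3f\|\le C'\Big(\frac\varepsilon{\delta^2}+\frac{\varepsilon\delta T}{\rho^3}+\frac{\varepsilon\ell^2}{\delta\rho}\Big)\le L_2 .$$
The number of queries needed is at least $\ell T/4\ge c\,\Delta_*L_*^{1/2}L_2^{1/4}\varepsilon^{-7/4}$. □
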